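\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\Acal}{\mathcal A}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Corr}{\operatorname{Corr}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\WP}{\operatorname{WP}}
\newcommand{\eow}{\mathord{\dashv}}
\newcommand{\rev}{\mathrm R}

\title{Left Quotients and Pushdown Determinization\\under Finite-Monoid Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
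\maketitle

\begin{abstract}
Call a pushdown automaton for a language $L$ a \emph{Nerode automaton} if all inputs $u$ that can lead it to one live configuration have the same left quotient $u^{-1}L$. The automaton may be nondeterministic and ambiguous, and a configuration may accept only a small part of the quotient that it determines.

We prove that a language is deterministic context-free if and only if it has a Nerode automaton. The determinization is effective, with an elementary size bound. It still applies when the quotient is determined by the configuration together with the image of the input in a finite monoid. The criterion is sharp: with two quotients per configuration one can accept a language that is not deterministic, and universality becomes undecidable.

Several conditions on the language alone therefore force determinism. A context-free language is deterministic whenever its distinct left quotients are disjoint, or become disjoint after prefixes are typed by a finite monoid. Every right-cancellative semigroup with context-free word problem has deterministic context-free word problem. Every unit-separated $h$-substitutable language with finitely many relative primes is deterministic context-free, with no assumption on its valid productions.
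\end{abstract}

\section{Introduction}

Distributional learning builds a grammar from the way in which strings can replace one another. Clark and Eyraud assumed that two strings with one common context have all contexts in common~\cite{ClarkEyraud}. Yoshinaka imposed this requirement only on strings with equal boundary letters~\cite{Yoshinaka}, and Kuriyama only on strings with equal image under a morphism $h:\Sigma^*\to M$ into a finite monoid~\cite{KuriyamaFixed}. Following Clark's prime grammars~\cite{ClarkTrees}, Kuriyama then asked when the classes of an $h$-substitutable language can be presented by finitely many primes under finite-state control~\cite{KuriyamaPrimes}.

Behind these constructions lies a general question: which assumptions about interchangeable strings force a context-free language to have a finite deterministic description? We give an exact answer for deterministic pushdown automata. It keeps the finite observer $h$, but it uses only prefixes and their left quotients.

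In a deterministic automaton, the configuration reached after $u$ determines $u^{-1}L$. A nondeterministic automaton can have the same property: the input may lead to many configurations, each of which identifies the quotient. Our main result is that this property already characterizes determinism:
\[
  \begin{gathered}
  L\text{ is deterministic context-free}\\
  \Updownarrow\\
  L\text{ has a pushdown automaton whose live configurations determine }u^{-1}L.
  \end{gathered}
\]

One cannot prove this by following a single run. A configuration identifies the quotient but need not accept all of it, so the chosen run may die on an input in $L$. We instead keep on the stack a word with the same quotient as the input, and shorten it by replacing long constituents with short ones. The difficulty is that a replacement can create a new constituent reaching far down the stack, and replacing that one can create another. We divide the stack at \emph{fences}, which no long constituent crosses unnoticed. Whenever a replacement near the top would break the top fence, the entire top block turns out to be equivalent to a word of bounded length. There are only finitely many such situations, and a finite table supplies a safe replacement for each.

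\paragraph{Main contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item The deterministic context-free languages are exactly the languages of Nerode automata, with or without a finite observer. The conversion is effective and elementary (Theorem~\ref{thm:main}).
\item Every context-free language satisfying the prefix form of $h$-substitutability is deterministic (Theorem~\ref{thm:reversible}). This applies to word problems of right-cancellative semigroups and to the relative-prime setting. If suffixes are typed as well, the language is still unambiguous.
\item The bound of one quotient per configuration cannot be raised to two, either for determinism or for decidability (Section~\ref{sec:sharp}).
\end{enumerate}

\section{Related work and positioning}

The classical characterizations of deterministic context-free languages restrict the form of a device. Examples are the LR grammars of Knuth~\cite{Knuth} and the strict deterministic grammars of Harrison and Havel~\cite{HarrisonHavel}. Closest in spirit to our theorem is S\'enizergues's characterization by right congruences~\cite{SenRight}, which belongs to the theory of controlled rewriting systems also studied by Chottin~\cite{Chottin}. Our hypothesis mentions only the left quotients of the language. It places no restriction on parsing conflicts or on overlaps between constituents.

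\paragraph{Two-sided conditions.}
Boasson and S\'enizergues proved that nonterminal-separated (NTS) languages are deterministic~\cite{BoassonSen}. Autebert and Boasson~\cite{AutebertBoasson} and Kanazawa and Kapp\'e~\cite{KanazawaKappe} decided equivalence for pre-NTS grammars and for Clark's congruential grammars~\cite{ClarkMAT}, respectively, and left their determinism open. Those grammars are a special case of ours (Corollary~\ref{cor:congruential}). In them, a replacement is valid in every context. Here its validity depends on the whole preceding input, and this freedom is needed to reach all deterministic languages (Example~\ref{ex:one-sided}). We take from these papers the device of replacing a constituent by a shortest yield. The sets $E(w)$ below are the prediction sets of Earley's algorithm~\cite{Earley}.

\paragraph{Word problems.}
Muller and Schupp used shortest yields to triangulate cycles in Cayley graphs, and their theory shows that context-free word problems of groups are deterministic~\cite{MullerSchupp}. Ceccherini-Silberstein and Woess treated Schreier graphs~\cite{CeccheriniWoess}. These arguments use inverse edges, which are absent here. Brough, Cain, and Pfeiffer showed that the implication fails for monoids in general and asked about cancellative semigroups~\cite{BCP}. Corollary~\ref{cor:semigroup} needs cancellation on one side only.

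\paragraph{Restricted nondeterminism.}
History-deterministic pushdown automata satisfy a different semantic condition, and they accept some languages that are not deterministic~\cite{GJLZ}. For unrestricted automata, the cost of determinization has no computable bound even when the language is known to be deterministic~\cite{Valiant}.

\section{Quotient width and Nerode grammars}
\label{sec:nerode}

We disregard the empty language. For $L\subseteq\Sigma^*$ put $u^{-1}L:=\{v:uv\in L\}$, and write $u\sim_Lu'$ if $u^{-1}L=u'^{-1}L$. This relation is a right congruence, and $L$ is a union of its classes. Throughout, $h$ denotes a morphism from $\Sigma^*$ into a finite monoid $M$, and $\eow$ is a fresh end marker.

A pushdown automaton (PDA) may have $\eps$-moves and accepts by final state. A \emph{configuration} consists of a state and the entire stack. A word $u$ \emph{reaches} a configuration $c$ if some computation from the initial configuration reads exactly $u$ and ends in $c$. The configuration is \emph{live} if some word is accepted from it.

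We use the following standard facts~\cite[Chapter~10]{HU}. Deterministic context-free languages are effectively closed under complement, intersection with regular languages, inverse morphisms, and left and right quotient by a word. They have unambiguous grammars. Each is accepted by a deterministic PDA with no $\eps$-move from a final state.

\begin{definition}[Quotient width]
The \emph{quotient width} of a PDA accepting $L$ is the supremum, over its live configurations $c$, of
\[
  \bigl|\{u^{-1}L:u\text{ reaches }c\}\bigr|.
\]
A PDA of quotient width one is a \emph{Nerode automaton}. More generally, a PDA is \emph{$h$-Nerode} if $u\sim_Lu'$ whenever $u$ and $u'$ reach a common live configuration and $h(u)=h(u')$.
\end{definition}

\begin{definition}[Nerode grammar]
Let $G$ be a context-free grammar with start symbol $S$ in which every nonterminal derives a terminal word. We call $G$ a \emph{Nerode grammar} if, for every nonterminal $A$ and all terminal words $u,x,y$,
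\[
  S\Rightarrow^*uA\beta\ \text{ for some }\beta,\quad
  A\Rightarrow^*x,\quad A\Rightarrow^*y
  \qquad\Longrightarrow\qquad
  ux\sim_{L(G)}uy.
\]
\end{definition}

\begin{theorem}[Determinization theorem]
\label{thm:main}
For a language $L\subseteq\Sigma^*$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $L$ is deterministic context-free;
\item $L$ is accepted by a Nerode automaton;
\item $L$ is accepted by an $h$-Nerode automaton for some $h$;
\item $L\eow$ is generated by a Nerode grammar.
\end{enumerate}
From $h$ and an $h$-Nerode automaton for $L$, or from a Nerode grammar for $L\eow$, one can compute a deterministic PDA for $L$. Its size is bounded by an elementary function of the size of the given data.
\end{theorem}

The substance of the theorem is (iv)$\Rightarrow$(i), which occupies Sections~\ref{sec:fences}--\ref{sec:automaton}. We prove the other implications now.

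\begin{proof}[Proof of \textup{(i)}$\Rightarrow$\textup{(ii)}$\Rightarrow$\textup{(iii)}$\Rightarrow$\textup{(iv)}]
Take a deterministic PDA with no $\eps$-move from a final state, and let $u$ reach $c$. Every accepting computation on a word $uv$ extends the computation that leads to $c$. Hence $u^{-1}L$ is the language accepted from $c$, which gives (ii). The trivial morphism then gives (iii).

Let $\Acal$ be $h$-Nerode. After recording $h(u)$ in the finite control, we may assume that it is Nerode. Add a new initial state and a new bottom symbol. Let each final state move on $\eow$ to a new state $e$ that erases the stack. The resulting PDA accepts $L\eow$ by empty stack. Consider a configuration from which its stack can be emptied. It is the new initial configuration, or it corresponds to a live configuration of $\Acal$, or it has state $e$. In each case all words reaching it are $\sim_{L\eow}$-equivalent. In the last case their quotient is $\{\eps\}$.

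Apply the usual triple construction~\cite[Section~5.3]{HU} and delete the unproductive nonterminals. The nonterminal $[p,X,q]$ derives the words that take the PDA from $(p,X)$ to $(q,\eps)$. If $S\Rightarrow^*uA\beta$ with $A\ne S$, there is a leftmost derivation of a form
\[
  u\,[p,X_1,q_1][q_1,X_2,q_2]\cdots[q_{r-1},X_r,q_r],
  \qquad A=[p,X_1,q_1],
\]
and $u$ reaches $(p,X_1\cdots X_r)$. For every yield $x$ of $A$, the word $ux$ therefore reaches $(q_1,X_2\cdots X_r)$. The stack can be emptied from there, because the remaining triples are productive. So all these words $ux$ are equivalent. Finally, all yields of $S$ have quotient $\{\eps\}$. The grammar is thus Nerode.
\end{proof}

\begin{lemma}[Normal form]
\label{lem:cnf}
From a Nerode grammar that does not generate $\eps$, one can compute an equivalent Nerode grammar of polynomial size in Chomsky normal form.
\end{lemma}

\begin{proof}
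Introduce a nonterminal $\langle\alpha\rangle$ for each string $\alpha$ that derives a nonempty terminal word and is either $S$ or a factor of a right-hand side. Use the start symbol $\langle S\rangle$ and the rules
\[
  \langle\alpha\rangle\to a\quad\text{if }\alpha\Rightarrow^*a,
  \qquad
  \langle\alpha\rangle\to\langle\beta\rangle\langle\gamma\rangle
  \quad\text{if }\alpha\Rightarrow^*\beta\gamma.
\]
These conditions are decidable. Every yield of $\langle\alpha\rangle$ is a nonempty yield of $\alpha$. Conversely, let $\alpha\Rightarrow^*w$ with $|w|\ge2$. Join the derivation trees under a new root, and take the lowest node whose yield is all of $w$. Its children split as $\beta\gamma$, where both parts have nonempty yield, and $\alpha\Rightarrow^*\beta\gamma$. Induction on $|w|$ gives $\langle\alpha\rangle\Rightarrow^*w$.

Suppose $\langle S\rangle\Rightarrow^*u\langle\alpha\rangle\delta$. Then $S\Rightarrow^*u\alpha\delta'$ for some $\delta'$. Write $\alpha=X_1\cdots X_r$, and factor two of its yields accordingly as $x_1\cdots x_r$ and $y_1\cdots y_r$. The original grammar is Nerode, so
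\[
  uy_1\cdots y_{i-1}x_i\sim_{L(G)}uy_1\cdots y_{i-1}y_i
  \qquad(1\le i\le r).
\]
Append $x_{i+1}\cdots x_r$ to both sides and chain the resulting equivalences.
\end{proof}

\section{Phrases and fences}
\label{sec:fences}

\noindent\textbf{Standing hypothesis.}
In Sections~\ref{sec:fences}--\ref{sec:automaton}, $G$ is a Nerode grammar in Chomsky normal form, with terminal alphabet $\Gamma$, nonterminal set $V$, and start symbol $S$. Fix a shortest yield $\omega(A)$ of each $A\in V$, and put
\[
  k:=\max_{A\in V}|\omega(A)|\ge1.
\]
To treat the bottom of the stack like every other level, we pad the input. Let $\flat$ be a new letter, put $K:=\flat^{2k}L(G)$, and write $\sim$ for $\sim_K$. Words now range over $\Gamma\cup\{\flat\}$. The \emph{positions} of a word $w$ are the integers $0,\ldots,|w|$, and $w[i:j]$ is the factor between positions $i$ and $j$.

\subsection{Phrases}

For $u\in\Gamma^*$ define
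\[
  E(\flat^{2k}u):=\{A\in V:S\Rightarrow^*uA\beta\text{ for some }\beta\},
\]
and put $E(w):=\varnothing$ for every other word $w$.

\begin{definition}[Phrase]
A \emph{phrase} of $w$ is a triple $(A,i,j)$ with $0\le i<j\le|w|$ such that $A\in E(w[0:i])$ and $A\Rightarrow^*w[i:j]$. It \emph{starts} at $i$ and \emph{ends} at $j$, and it is \emph{long} if $j-i>k$. \emph{Contracting} it means replacing $w[i:j]$ by $\omega(A)$.
\end{definition}

Whether $(A,i,j)$ is a phrase depends only on $w[0:j]$. Contracting a long phrase shortens the word.

\begin{lemma}[Phrase calculus]
\label{lem:phrases}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Contracting a phrase of $w$ gives a word $w'\sim w$.
\item If $(A,i,j)$ is a phrase and $j-i\ge2$, there are phrases $(Y,i,c)$ and $(Z,c,j)$ with $i<c<j$.
\item Let $2k<j\le|w|$. Then $A\in E(w[0:j])$ if and only if there are $i<j$ and a rule $X\to YZ$ with
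\[
  X\in E(w[0:i]),\qquad Y\Rightarrow^*w[i:j],\qquad
  Z\Rightarrow^*A\beta\ \text{ for some }\beta.
\]
In this situation $(Y,i,j)$ is a phrase of $w$.
\item If $w\in K$, then $(S,2k,|w|)$ is a phrase of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the Nerode condition, followed by right multiplication. For (b), use the first rule of a derivation of $w[i:j]$ from $A$. Part (d) and the ``if'' direction of (c) are immediate. For the other direction, take a partial derivation tree with frontier $w[2k:j]A\beta$. Let $X$ be the lowest common ancestor of this occurrence of $A$ and the letter before it. Its left child $Y$ derives a nonempty suffix $w[i:j]$, and $A$ is the leftmost leaf below its right child $Z$. Both $X$ and $Y$ belong to $E(w[0:i])$.
\end{proof}

\subsection{Fences}

\begin{definition}[Fence]
A \emph{fence} is a pair of words $(u,z)$ with $|z|=2k$ such that no long phrase of $uz$ ends at or after position $|u|+k$. Its \emph{type} is
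\[
  \bigl(z;\ E(u),\,E(uz[0:1]),\,\ldots,\,E(uz[0:2k])\bigr).
\]
A phrase $(A,i,j)$ of a word with prefix $uz$ \emph{crosses} the fence if $i<|u|+k\le j$.
\end{definition}

A crossing phrase may start arbitrarily far to the left. The next lemma shows that a long one can always be detected without looking into $u$.

\begin{lemma}[Crossing lemma]
\label{lem:crossing}
Let $(u,z)$ be a fence and let $w$ have prefix $uz$. If a long phrase of $w$ crosses the fence and ends at $j$, then $w$ has a long phrase $(A',i',j')$ with
\[
  |u|\le i'<|u|+k,\qquad j'\le j.
\]
\end{lemma}

\begin{proof}
Put $p:=|u|+k$. Among the long crossing phrases that end at or before $j$, choose a shortest one, $(A',i',j')$. Split it at $c$ by Lemma~\ref{lem:phrases}(b).

If $c<p$, the right part crosses the fence, so by minimality it is not long. Then $p\le j'\le c+k<|uz|$, and $(A',i',j')$ is a long phrase of $uz$ of the kind forbidden by a fence. Hence $c\ge p$. Now the left part crosses the fence and is not long, so $i'\ge c-k\ge|u|$.
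\end{proof}

\subsection{Blocks and locality}

From now on, a \emph{type} is any tuple $\tau=(z;E_0,\ldots,E_{2k})$ with $|z|=2k$ and $E_i\subseteq V$, whether or not it belongs to a fence. There are finitely many types. We call $z$ the \emph{head} of $\tau$.

\begin{definition}[Block]
A \emph{$\tau$-block} is a word $B$ that begins with the head of $\tau$. For $j\le2k$ put $E^\tau_j(B):=E_j$. For $2k<j\le|B|$, let $E^\tau_j(B)$ consist of those $A$ for which there are $i<j$ and a rule $X\to YZ$ with
\[
  X\in E^\tau_i(B),\qquad Y\Rightarrow^*B[i:j],\qquad
  Z\Rightarrow^*A\beta\ \text{ for some }\beta.
\]
A \emph{$\tau$-phrase} of $B$ is a triple $(A,i,j)$ with $A\in E^\tau_i(B)$ and $A\Rightarrow^*B[i:j]$. Long $\tau$-phrases and contraction are defined as before.
\end{definition}

\begin{definition}[Sealed and guarded blocks]
An \emph{exit} of a $\tau$-block is a long $\tau$-phrase that starts before position $k$. The block is \emph{sealed} if it has no exit. It is \emph{guarded} if every exit ends at its last position.
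\end{definition}

All these notions are computable from $\tau$ and $B$. Whether $(A,i,j)$ is a $\tau$-phrase depends only on $\tau$ and $B[0:j]$. In particular, if $B$ is sealed, then $Ba$ is guarded for every letter $a$.

When comparing $B$ with $uB$, we identify position $i$ of $B$ with position $|u|+i$ of $uB$.

\begin{lemma}[Locality]
\label{lem:locality}
Let $(u,z)$ be a fence of type $\tau$, and let $B$ be a $\tau$-block.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $E^\tau_j(B)\subseteq E(uB[0:j])$ for all $j\le|B|$. Hence every $\tau$-phrase of $B$ is a phrase of $uB$.
\item Equality holds in \textup{(a)} if no exit of $B$ ends at or before $j$.
\item If $B$ is guarded, every phrase of $uB$ that starts at or after $|u|$ is a $\tau$-phrase of $B$.
\item If $B$ is guarded and a long phrase of $uB$ crosses $(u,z)$, then $B$ is not sealed and the phrase ends at the last position of $uB$.
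\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le2k$, equality holds by the definition of the type. Part (a) follows by induction on $j$ from Lemma~\ref{lem:phrases}(c).

For (b), let $j>2k$ and suppose that no exit ends at or before $j$. By induction, equality holds at all smaller positions. Thus every phrase of $uB$ lying within $B[0:j]$ is a $\tau$-phrase. Let $A\in E(uB[0:j])$, and take the rule $X\to YZ$ and the phrase $(Y,i,|u|+j)$ of $uB$ given by Lemma~\ref{lem:phrases}(c). If $i<|u|$, this phrase is long and crosses the fence. Lemma~\ref{lem:crossing} then gives an exit ending at or before $j$, a contradiction. So $i\ge|u|$ and $X\in E^\tau_{i-|u|}(B)$, whence $A\in E^\tau_j(B)$.

If $B$ is guarded, (b) applies to every $j<|B|$, which proves (c). For (d), Lemma~\ref{lem:crossing} and (c) give an exit that ends no later than the crossing phrase. Since $B$ is guarded, both end at the last position.
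\end{proof}

\section{Shortening a guarded block}
\label{sec:shortening}

Contracting a phrase may destroy guardedness by creating an exit that ends too early. We show that, for a phrase ending near the right end of the block, this happens only in finitely many situations up to equivalence.

\begin{definition}[Core]
A \emph{$\tau$-core} of a $\tau$-block $B$ is a word of length less than $4k$ obtained from $B$ by one or two successive contractions of $\tau$-phrases. A second contraction is allowed only if the first produces a $\tau$-block. The core itself need not be a block.
\end{definition}

By Lemmas~\ref{lem:phrases}(a) and~\ref{lem:locality}(a), if $y$ is a $\tau$-core of $B$, then
\begin{equation}
  uB\sim uy\qquad\text{for every fence $(u,z)$ of type $\tau$.}
  \label{eq:core}
\end{equation}

\begin{lemma}[Contraction dichotomy]
\label{lem:dichotomy}
Let $B$ be a guarded $\tau$-block with a long $\tau$-phrase $(A,i,j)$ such that $j\ge|B|-k$. Let $B'$ be the result of contracting it. Then $B'$ is a sealed $\tau$-block, or $B$ has a $\tau$-core.
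\end{lemma}

\begin{proof}
We have $|B'|\le i+2k$. If $i<2k$, then $B'$ is a core. Suppose $i\ge2k$, so that $B'$ is a $\tau$-block, and suppose that $B'$ has an exit $(A',i',j')$. The words $B$ and $B'$ agree up to position $i<|B|$. Since $B$ is guarded, this forces $j'>i$. Contracting the exit therefore gives a word of length at most
\[
  i'+k+(|B'|-j')<k+k+2k,
\]
which is a core of $B$.
\end{proof}

\begin{lemma}[Choice of the window]
\label{lem:window}
Let $N$ be the number of pairs $(\tau,y)$ with $\tau$ a type and $|y|<4k$. One can compute an integer $C$, with $4k\le C\le4k\cdot2^N$, that has the following property. For every $\tau$, each $\tau$-core of a guarded $\tau$-block of length at most $2C$ is also a $\tau$-core of a guarded $\tau$-block of length at most $C$.
\end{lemma}

\begin{proof}
Let $T_n$ be the set of pairs $(\tau,y)$ such that $y$ is a $\tau$-core of a guarded $\tau$-block of length at most $4k\cdot2^n$. These sets are computable, increase with $n$, and have at most $N$ elements. Hence $T_n=T_{n+1}$ for some $n\le N$. Take $C:=4k\cdot2^n$.
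\end{proof}

Fix this $C$. Call a $\tau$-block $B$ \emph{shortenable} if it is guarded, has length at most $2C$, and has a long $\tau$-phrase that ends at or after $|B|-k$ and whose contraction leaves at most $C$ letters.

\begin{proposition}[Guarded shortening]
\label{prop:shortening}
For every shortenable $\tau$-block $B$ one can compute a guarded $\tau$-block $\sh_\tau(B)$ of length at most $C$ such that
\[
  uB\sim u\,\sh_\tau(B)\qquad\text{for every fence $(u,z)$ of type $\tau$.}
\]
\end{proposition}

\begin{proof}
Contract a phrase witnessing that $B$ is shortenable. If the result is a sealed $\tau$-block, take it; Lemmas~\ref{lem:phrases}(a) and~\ref{lem:locality}(a) give the equivalence. Otherwise $B$ has a core $y$ by Lemma~\ref{lem:dichotomy}. Lemma~\ref{lem:window} supplies a guarded $\tau$-block of length at most $C$ with core $y$. Take that block and apply \eqref{eq:core} twice.
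\end{proof}

In the second case the replacement may contain long phrases of its own, and it need not arise from $B$ by contractions. What it retains is the quotient and the guard.

\section{The deterministic automaton}
\label{sec:automaton}

Put $D:=C+1-2k$, so that $D>2k$. The pair $(\eps,\flat^{2k})$ is a fence; let $\tau_0$ be its type. Every $\tau_0$-block is sealed, because $E(\flat^i)=\varnothing$ for $i<2k$.

The states of the automaton are the pairs $(\tau,B)$, where $B$ is a guarded $\tau$-block of length at most $C$. Apart from a bottom marker, its stack symbols are the pairs $(\tau,U)$ with $|U|=D$. The initial state is $(\tau_0,\flat^{2k})$. The final states are the pairs $(\tau_0,B)$ with $B\in K$.

In a state $(\tau,B)$ with $B$ sealed, the automaton reads a letter $a\in\Gamma$ and makes one of three moves. Recall that $Ba$ is guarded.
\begin{description}[leftmargin=2em]
\item[Append.] If $|Ba|\le C$, go to $(\tau,Ba)$.
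\item[Shorten.] If $|Ba|=C+1$ and some long $\tau$-phrase of $Ba$ ends at or after $D+k=|Ba|-k$, then $Ba$ is shortenable. Go to $(\tau,\sh_\tau(Ba))$.
\item[Push.] Otherwise write $Ba=Uz'$ with $|U|=D$ and $|z'|=2k$. Push $(\tau,U)$ and go to $(\tau',z')$, where
\[
  \tau':=\bigl(z';\ E^\tau_D(Ba),\ldots,E^\tau_{D+2k}(Ba)\bigr).
\]
This is a state: a long $\tau'$-phrase of $z'$ would be a long $\tau$-phrase of $Ba$ ending after $D+k$, so $z'$ is sealed.
\end{description}
In a state $(\tau,B)$ with $B$ not sealed, the only possible move is the following $\eps$-move.
\begin{description}[leftmargin=2em]
\item[Pop.] If the top stack symbol is $(\sigma,U)$ and $UB$ is a shortenable $\sigma$-block, remove that symbol and go to $(\sigma,\sh_\sigma(UB))$.
\end{description}
This PDA is deterministic and can be computed from $G$.

\begin{lemma}[Stack invariant]
\label{lem:invariant}
Suppose that $w\in\Gamma^*$ reaches the configuration with state $(\tau_r,B)$ and stack $(\tau_0,U_0)\cdots(\tau_{r-1},U_{r-1})$, listed from the bottom. Put $u_i:=U_0\cdots U_{i-1}$, and let $z_i$ be the head of $\tau_i$. Then:
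\begin{enumerate}[label=\textup{(I\arabic*)},nosep,leftmargin=3em]
\item $(u_i,z_i)$ is a fence of type $\tau_i$ for $0\le i\le r$;
\item $U_iz_{i+1}$ is a sealed $\tau_i$-block for $0\le i<r$;
\item $u_rB\sim\flat^{2k}w$.
\end{enumerate}
Moreover, if $B$ is not sealed, then Pop is applicable.
\end{lemma}

\begin{proof}
The three conditions hold initially. Append and Shorten leave the stack and the type unchanged. They preserve (I3) by right congruence and Proposition~\ref{prop:shortening}.

Consider Push, with $\tau=\tau_r$. The block $Ba$ is guarded, and no long $\tau$-phrase ends at its last position. Hence $Ba=Uz'$ is sealed, which gives (I2). Suppose that a long phrase of $u_rBa$ ends at or after $|u_rU|+k$. If it starts at or after $|u_r|$, it is a $\tau$-phrase by Lemma~\ref{lem:locality}(c), and Shorten would have been used. If it starts earlier, it crosses $(u_r,z_r)$, contrary to Lemma~\ref{lem:locality}(d). Thus $(u_rU,z')$ is a fence. Its type is $\tau'$ by Lemma~\ref{lem:locality}(b), which gives (I1). Condition (I3) follows by right congruence.

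Now suppose that $B$ is not sealed. Then $r\ge1$, since all $\tau_0$-blocks are sealed. Write $\sigma:=\tau_{r-1}$ and $U:=U_{r-1}$. By (I2), $UB$ is a $\sigma$-block. We show that it is shortenable.

An exit of $UB$ must end after position $|Uz_r|$, by (I2). By Lemma~\ref{lem:locality}(a), it is therefore a long phrase of $u_{r-1}UB=u_rB$ that crosses $(u_r,z_r)$. Lemma~\ref{lem:locality}(d), applied to the guarded block $B$, shows that it ends at the last position. Hence $UB$ is guarded.

Next take an exit $(A,i,|B|)$ of $B$. It is a phrase of $u_rB$ by Lemma~\ref{lem:locality}(a). By part (c) of the same lemma, applied to $UB$, it is a long $\sigma$-phrase of $UB$ ending at the last position. Its contraction leaves at most
\[
  D+(k-1)+k=C
\]
letters. Finally $|UB|\le D+C\le2C$. Thus $UB$ is shortenable and Pop applies. After the move, (I1) and (I2) are inherited, and Proposition~\ref{prop:shortening} gives (I3).
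\end{proof}

\begin{theorem}
\label{thm:correct}
The automaton accepts $L(G)$.
\end{theorem}

\begin{proof}
Suppose that $w$ reaches a final state, and use the notation of Lemma~\ref{lem:invariant}. The fence $(u_r,z_r)$ has type $\tau_0$, so $S\in E(u_r\flat^{2k})$. This forces $u_r=\eps$. Since $B\in K$, condition (I3) gives $w\in L(G)$.

Conversely, let $w\in L(G)$. By Lemma~\ref{lem:invariant} the automaton never blocks, and every $\eps$-move shortens its stack. It therefore reads all of $w$ and arrives in a state $(\tau_r,B)$ with $B$ sealed. By (I3) we have $u_rB\in K$, so $(S,2k,|u_rB|)$ is a phrase of $u_rB$. If $r\ge1$, then $|u_r|\ge D>2k$, and this phrase is long and crosses $(u_r,z_r)$. That contradicts Lemma~\ref{lem:locality}(d). Hence $r=0$ and $B\in K$, so the state is final.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
Given a Nerode grammar for $L\eow$, apply Lemma~\ref{lem:cnf} and Theorem~\ref{thm:correct}, and then take the right quotient by $\eow$. This proves (iv)$\Rightarrow$(i). All steps are effective, as is the passage from (iii) to (iv).

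For the size bound, note that $k\le2^{|V|}$. Thus $N$ is at most doubly exponential in the size of $G$, the window $C$ is at most triply exponential, and the automaton above is at most fourfold exponential. The triple construction and the removal of the end marker have elementary cost.
\end{proof}

\section{Consequences under finite observation}
\label{sec:consequences}

\subsection{Reversible and rectangular languages}

\begin{definition}[$h$-reversibility]
A language $L$ is \emph{$h$-reversible} if
\[
  h(u)=h(u')\quad\text{and}\quad u^{-1}L\cap u'^{-1}L\ne\varnothing
  \qquad\Longrightarrow\qquad u\sim_Lu'.
\]
\end{definition}

For trivial $h$, this says that distinct left quotients are disjoint. When $h$ records the last $\ell$ letters, it covers the $\ell$-reversibility condition that Angluin studied for regular languages~\cite{Angluin}.

\begin{theorem}
\label{thm:reversible}
Every $h$-reversible context-free language is deterministic. A deterministic PDA can be computed from $h$ and any grammar or PDA for the language.
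\end{theorem}

\begin{proof}
Two words that reach a common live configuration have a common completion. Hence every PDA for the language is $h$-Nerode, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{corollary}[Decision problems]
\label{cor:decidable}
For PDAs supplied with a morphism $h$ and promised to be $h$-Nerode, equivalence, regularity, and universality are decidable. The same holds for grammars of $h$-reversible languages.
\end{corollary}

\begin{proof}
Determinize. For deterministic PDAs, equivalence is decidable by~\cite{SenEquiv}, regularity by~\cite{Stearns}, and universality by complementation.
\end{proof}

One may also observe suffixes. Call $L$ \emph{$h$-rectangular} if
\[
  h(u)=h(u'),\quad h(v)=h(v'),\quad uv,\,u'v,\,uv'\in L
  \qquad\Longrightarrow\qquad u'v'\in L.
\]
This weaker condition leads to the two-pass recognition scheme of \v Culik and Cohen~\cite{CulikCohen}.

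\begin{corollary}
Every $h$-rectangular context-free language is unambiguous. It is recognized by a finite-state labelling pass from right to left, followed by a deterministic PDA.
\end{corollary}

\begin{proof}
Label each letter of a word with the $h$-value of the suffix after it. Let $\widehat L$ be the set of labelled words of $L$, and let $\pi$ erase labels. Correct labelling is a condition on adjacent letters and on the last letter. Hence $\widehat L$ is the intersection of $\pi^{-1}(L)$ with a regular language, and it is context-free.

Let $\widehat h(p)$ record $h(\pi(p))$ and the last letter of $p$, with a separate value for $p=\eps$. Suppose that nonempty words $p,p'$ have equal $\widehat h$-values and a common completion $s$ in $\widehat L$. Let $s'$ be any completion of $p$. Both $h(\pi(s))$ and $h(\pi(s'))$ equal the last label of $p$. Rectangularity gives $\pi(p's')\in L$, and $p's'$ is correctly labelled. By symmetry, $\widehat L$ is $\widehat h$-reversible, so it is deterministic. Since $\pi$ maps $\widehat L$ bijectively onto $L$, erasing the labels in an unambiguous grammar for $\widehat L$ gives an unambiguous grammar for $L$.
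\end{proof}

\subsection{Word problems of semigroups}

Let $T$ be a semigroup with finite generating set $\Sigma$. Following Duncan and Gilman~\cite{DuncanGilman}, its \emph{word problem} is
\[
  \WP(T):=\{u\#v^{\rev}:u,v\in\Sigma^+,\ u=v\text{ in }T\},
\]
where $v^{\rev}$ is the reversal of $v$. The semigroup is \emph{right-cancellative} if $xz=yz$ implies $x=y$.

\begin{corollary}
\label{cor:semigroup}
If $T$ is right-cancellative and $\WP(T)$ is context-free, then $\WP(T)$ is deterministic context-free.
\end{corollary}

\begin{proof}
Let $h$ record the last letter, with a separate value for $\eps$. We check $h$-reversibility. Let $p,p'$ be nonempty words with the same last letter and a common completion. Either both contain $\#$ or neither does.

If neither does, the completion has the form $x\#v^{\rev}$, and $px=v=p'x$ in $T$. Thus $p=p'$ in $T$, and the two quotients agree.

If $p=u\#$ and $p'=u'\#$, the common completion gives $u=u'$ in $T$, and again the quotients agree.

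Otherwise $p=u\#(ay)^{\rev}$ and $p'=u'\#(ay')^{\rev}$ for some $a\in\Sigma$. Write the common completion as $q^{\rev}$, so that $u=qay$ and $u'=qay'$ in $T$. A word $t^{\rev}$ with $t\in\Sigma^*$ completes $p$ exactly when $tay=qay$ in $T$. By right cancellation, this is equivalent to $ta=qa$ in $T$. The same condition describes the completions of $p'$.
\end{proof}

\subsection{Substitutability and relative primes}

We recall the setting of~\cite{KuriyamaPrimes}. Let $\equiv_L$ be the syntactic congruence. The language $L$ is \emph{$h$-substitutable} if $h(x)=h(y)$ and $uxv,uyv\in L$ imply $x\equiv_Ly$. The \emph{relative classes} are the classes of ${\equiv_L}\cap\ker h$. A class is \emph{live} if its words are factors of words of $L$. The pair $(L,h)$ is \emph{unit-separated} if the class of $\eps$, called the unit, is $\{\eps\}$. A \emph{relative prime} is a live non-unit class that is not the setwise product of two non-unit classes. Every live non-unit class is a setwise product of relative primes~\cite[Theorem~4.4]{KuriyamaPrimes}.

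Let $\Pcal$ be the set of relative primes. For $P\in\Pcal$, the correct-return language $\Corr_P$ consists of the sequences in $\Pcal^{\ge2}$ whose setwise product is contained in $P$. The presentation theorems of~\cite{KuriyamaPrimes} assume that the factor-minimal correct returns, called valid productions, form finite or regular languages. The next result gives a finite deterministic description without either assumption.

\begin{corollary}
\label{cor:substitutable}
Let $L$ be $h$-substitutable. Suppose that $L$ is context-free, or that $(L,h)$ is unit-separated and $\Pcal$ is finite. Then $L$, its reversal, and all its live relative classes are deterministic context-free. If $\Pcal$ is finite, then every $\Corr_P$ is deterministic context-free as well.
\end{corollary}

\begin{proof}
We first show that the second hypothesis implies the first. Use the primes as nonterminals, with a rule $P\to a$ for each letter $a\in P$. For each prime $P$, letter $a$, and live non-unit class $R$ with $aR\subseteq P$, choose a setwise prime factorization $R=P_1\cdots P_r$ and add $P\to aP_1\cdots P_r$. For fixed $P$ and $a$, all such classes $R$ share a context, so there are at most $|M|$ of them; compare~\cite[Theorem~7.1]{KuriyamaPrimes}. The grammar is therefore finite.

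Every word derived from $P$ belongs to $P$. Conversely, if $ay\in P$ with $y\ne\eps$, the class of $y$ is one of the classes $R$. Then $y$ factors into words of $P_1,\ldots,P_r$, and induction on length gives $P\Rightarrow^*ay$. Finally, $L$ is a union of at most $|M|$ live classes, each equal to $\{\eps\}$ or to a product of primes. So $L$ is context-free.

An $h$-substitutable language is $h$-reversible, and its reversal is substitutable for the morphism $u\mapsto h(u^{\rev})$ into the opposite monoid. Theorem~\ref{thm:reversible} applies to both. For the remaining claims we use two identities from~\cite{KuriyamaPrimes}. If $X$ is a relative class with $uXv\subseteq L$, and the morphism $\phi$ sends each prime to one of its words, then
\[
  X=h^{-1}(h(X))\cap u^{-1}Lv^{-1},
  \qquad
  \Corr_P=\phi^{-1}(P)\cap\Pcal^{\ge2}.
\]
The closure properties listed in Section~\ref{sec:nerode} finish the proof.
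\end{proof}

A grammar with a finite set of start symbols is \emph{congruential} if the yields of each nonterminal lie in one syntactic class of the generated language~\cite{ClarkMAT}. Pre-NTS grammars are congruential~\cite{KanazawaKappe}.

\begin{corollary}
\label{cor:congruential}
Every language with a congruential grammar is deterministic context-free.
\end{corollary}

\begin{proof}
Delete the unproductive nonterminals, and add a new start symbol $S'$ with a rule $S'\to S\eow$ for each remaining start symbol $S$. The result is a Nerode grammar.
\end{proof}

\section{Separations and sharpness}
\label{sec:sharp}

Two-sided replacement does not suffice even for Theorem~\ref{thm:reversible} with trivial $h$.

\begin{example}[Reversible but not congruential]
\label{ex:one-sided}
Let
\[
  L=\{ca^nxb^nc:n\ge0\}\cup\{da^nxb^{2n}d:n\ge0\}.
\]
Its nonempty left quotients are $L$, $\{\eps\}$, and, for $i\ge0$,
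\[
  \{a^jxb^{i+j}c:j\ge0\},\quad
  \{a^jxb^{2(i+j)}d:j\ge0\},\quad
  \{b^ic\},\quad\{b^id\}.
\]
They are pairwise disjoint. In any grammar for $L$, pumping a long word $ca^nxb^nc$ gives a nonterminal that derives both $y=a^ixb^j$ and $a^pyb^p$ for some $p>0$. Choose $s,t\ge0$ with $j+t=2(i+s)$. The context $(da^s,b^td)$ accepts the first word and rejects the second. Hence $L$ has no congruential grammar.
\end{example}

Theorem~\ref{thm:main} allows several quotients at a configuration, provided that a finite monoid tells them apart. This proviso is essential already for two quotients.

\begin{proposition}[Width two does not give determinism]
The language
\[
  L=\{a^pb^qc^r:p,q,r\ge1,\ r\ne p\text{ or }r\ne q\}
\]
has a PDA of quotient width two and is not deterministic context-free.
\end{proposition}

\begin{proof}
The complement of $L$ within $a^+b^+c^+$ is $\{a^nb^nc^n:n\ge1\}$, so $L$ is not deterministic.

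Let the PDA push the $a$'s and $b$'s. Until the first $c$, its configuration determines the input. On the first $c$ it chooses either to pop one $b$ per $c$, or to discard the $b$'s and pop one $a$ per $c$. It accepts when the compared numbers differ. For $r\ge1$, the quotient of $a^pb^qc^r$ is $c^*$, unless $p=q\ge r$, in which case it is $c^*\setminus\{c^{p-r}\}$. Each configuration in the second phase determines the compared difference, $q-r$ or $p-r$, or records that this difference is negative. It is therefore compatible with at most one quotient other than $c^*$. The width is at most two, and Theorem~\ref{thm:main} excludes width one.
\end{proof}

Corollary~\ref{cor:decidable} fails at the same point. The proof adapts the usual argument by invalid computations.

\begin{proposition}[Width two does not give decidability]
Universality is undecidable for PDAs that are promised to have quotient width at most two and to accept a regular language. In particular, no algorithm determinizes all such automata.
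\end{proposition}

\begin{proof}
Conway showed that the following problem is undecidable~\cite{Conway}: given a map $g$ of the positive integers for which $g(n)/n$ is periodic, and given $n_0>1$, does the sequence $n_{i+1}=g(n_i)$ reach $1$? If it first does so at step $t$, put
\[
  w:=a^{n_0}b\,a^{n_1}b\cdots a^{n_t}b,
  \qquad L:=\{a,b\}^*\setminus\{w\}.
\]
Otherwise put $L:=\{a,b\}^*$. In both cases, a word belongs to $L$ exactly when it lies outside $R:=a^{n_0}b(aa^+b)^*ab$ or has consecutive maximal $a$-runs of lengths $n,n'$ with $n'\ne g(n)$.

We compute a PDA for $L$ from $g$ and $n_0$. In its first phase it pushes every letter and accepts if the input is outside $R$. After a nonempty run $a^n$ and the following $b$, it may begin a check. Its finite control knows $g(n)/n=s/d$, in lowest terms, from $n$ modulo the period. It pops $d$ letters of the stored run for every $s$ letters of the next run. If the counts disagree it enters an accepting sink, and if they agree the computation stops.

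If $w$ does not exist, there is only one quotient. If $w$ exists, every word that is not a prefix of $w$ has quotient $\{a,b\}^*$. It remains to see that each configuration is reached by at most one prefix of $w$. In the first phase the stack determines the input. During a check, the number of stored $b$'s determines which run of $w$ is being read, and the remaining $a$'s and the finite control determine the position in that run. No prefix of $w$ reaches the sink. The width is therefore at most two, and $L$ is universal exactly when the sequence avoids $1$.
\end{proof}

\section{Open problems and next steps}

\begin{question}[Bounded overlap without an observer]
In an $h$-reversible language, each word belongs to at most $|M|$ distinct left quotients. Is a context-free language deterministic as soon as it satisfies some uniform bound of this kind?
\end{question}

\begin{question}[Unambiguous automata]
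Both constructions of width two in Section~\ref{sec:sharp} use ambiguity. Does an unambiguous PDA of finite quotient width always accept a deterministic language?
\end{question}

\begin{question}[The cost of determinization]
The automaton of Section~\ref{sec:automaton} has a fourfold exponential size bound. What is the true cost, in general and for $h$-substitutable languages with $h$ fixed?
\end{question}

\section{Conclusion}

A language is deterministic context-free exactly when it has a pushdown automaton whose live configurations identify the left quotient of the input. A finite-monoid observer may assist in the identification, but an unrestricted choice between two quotients may not. For $h$-reversible languages, which include the $h$-substitutable languages and the word problems of right-cancellative semigroups, context-freeness and determinism therefore coincide. The construction does not need the valid productions of~\cite{KuriyamaPrimes} to form regular languages, and it makes no claim that they do.

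\begin{thebibliography}{99}\small

\bibitem{Angluin}
D.~Angluin. Inference of reversible languages. \emph{J. ACM} 29 (1982), 741--765.

\bibitem{AutebertBoasson}
J.-M.~Autebert and L.~Boasson. The equivalence of pre-NTS grammars is decidable. \emph{Math. Systems Theory} 25 (1992), 61--74.

\bibitem{BoassonSen}
L.~Boasson and G.~S\'enizergues. NTS languages are deterministic and congruential. \emph{J. Comput. System Sci.} 31 (1985), 332--342.

\bibitem{BCP}
T.~Brough, A.~J.~Cain, and M.~Pfeiffer. Context-free word problem semigroups. In \emph{Developments in Language Theory}, LNCS 11647, Springer, 2019.

\bibitem{CeccheriniWoess}
T.~Ceccherini-Silberstein and W.~Woess. Context-free pairs of groups I: Context-free pairs and graphs. \emph{European J. Combin.} 33 (2012), 1449--1466.

\bibitem{Chottin}
L.~Chottin. Langages alg\'ebriques et syst\`emes de r\'e\'ecriture rationnels. \emph{RAIRO Inform. Th\'eor.} 16 (1982), 93--112.

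\bibitem{ClarkMAT}
A.~Clark. Distributional learning of some context-free languages with a minimally adequate teacher. In \emph{ICGI 2010}, LNCS 6339, 24--37.

\bibitem{ClarkTrees}
A.~Clark. Learning trees from strings: A strong learning algorithm for some context-free grammars. \emph{J. Mach. Learn. Res.} 14 (2013), 3537--3559.

\bibitem{ClarkEyraud}
A.~Clark and R.~Eyraud. Polynomial identification in the limit of substitutable context-free languages. \emph{J. Mach. Learn. Res.} 8 (2007), 1725--1745.

\bibitem{Conway}
J.~H.~Conway. Unpredictable iterations. In \emph{Proc. 1972 Number Theory Conference}, University of Colorado, Boulder, 49--52.

\bibitem{CulikCohen}
K.~\v Culik II and R.~Cohen. LR-regular grammars---an extension of LR($k$) grammars. \emph{J. Comput. System Sci.} 7 (1973), 66--96.

\bibitem{DuncanGilman}
A.~Duncan and R.~H.~Gilman. Word hyperbolic semigroups. \emph{Math. Proc. Cambridge Philos. Soc.} 136 (2004), 513--524.

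\bibitem{Earley}
J.~Earley. An efficient context-free parsing algorithm. \emph{Comm. ACM} 13 (1970), 94--102.

\bibitem{GJLZ}
S.~Guha, I.~Jecker, K.~Lehtinen, and M.~Zimmermann. A bit of nondeterminism makes pushdown automata expressive and succinct. arXiv:2105.02611.

\bibitem{HarrisonHavel}
M.~A.~Harrison and I.~M.~Havel. Strict deterministic grammars. \emph{J. Comput. System Sci.} 7 (1973), 237--277.

\bibitem{HU}
J.~E.~Hopcroft and J.~D.~Ullman. \emph{Introduction to Automata Theory, Languages, and Computation}. Addison-Wesley, 1979.

\bibitem{KanazawaKappe}
M.~Kanazawa and T.~Kapp\'e. Decision problems for Clark-congruential languages. In \emph{ICGI 2018}. arXiv:1805.04402.

\bibitem{Knuth}
D.~E.~Knuth. On the translation of languages from left to right. \emph{Inform. Control} 8 (1965), 607--639.

\bibitem{KuriyamaFixed}
T.~Kuriyama. Distributional learning of context-free languages under fixed finite-semigroup typing. arXiv:1409.6247.

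\bibitem{KuriyamaPrimes}
T.~Kuriyama. Relative prime factorization and finite-state presentations under fixed finite-monoid observation. arXiv:2609.03643, 2026.

\bibitem{MullerSchupp}
D.~E.~Muller and P.~E.~Schupp. Groups, the theory of ends, and context-free languages. \emph{J. Comput. System Sci.} 26 (1983), 295--310.

\bibitem{SenRight}
G.~S\'enizergues. A characterisation of deterministic context-free languages by means of right-congruences. \emph{Theoret. Comput. Sci.} 70 (1990), 213--232.

\bibitem{SenEquiv}
G.~S\'enizergues. $L(A)=L(B)$? Decidability results from complete formal systems. \emph{Theoret. Comput. Sci.} 251 (2001), 1--166.

\bibitem{Stearns}
R.~E.~Stearns. A regularity test for pushdown machines. \emph{Inform. Control} 11 (1967), 323--340.

\bibitem{Valiant}
L.~G.~Valiant. A note on the succinctness of descriptions of deterministic languages. \emph{Inform. Control} 32 (1976), 139--145.

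\bibitem{Yoshinaka}
R.~Yoshinaka. Identification in the limit of $k,l$-substitutable context-free languages. In \emph{ICGI 2008}, LNCS 5278, 266--279.

\end{thebibliography}

\end{document}
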